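# LEVEL SET ESTIMATION VIA TREES FOR ARBITRARY DESIGNS AND DATA SEQUENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For independent, bounded observations and a boundary obeying a box-counting condition, Willett and Nowak bound the excess risk of a tree-based level set estimator by a multiple of $(\log n/n)^{1/d}$. For $d\ge3$ we replace this bound by an inequality valid for every sequence of locations and real responses. The governing quantity is the weight of the heaviest part of the sample that itself obeys the box-counting condition. An untuned one-pass tree method has regret at most a constant times this weight, once the box-counting constant is enlarged by a fixed factor $1+\varepsilon$. No method can guarantee less than $1/\sqrt2$ times the unenlarged weight. For bounded responses we obtain the minimax risk, with no enlargement, for every deterministic design with distinct points (up to absolute constants) and every nonatomic random design (up to constants depending on $d$). In the plane the inequality fails, and for bounded responses the worst-case extra factor is a logarithm to the power $3/4$.

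## 1. INTRODUCTION

A level set is the region in which a field exceeds a given value. Willett and Nowak [1] estimate it directly by pruning a dyadic tree. Their Theorem 3 states the rate $(\log n/n)^{1/d}$ when the boundary meets $O(M^{d-1})$ cells of a grid of side $1/M$. The analysis uses independent random locations, bounded responses and, implicitly, a bounded design density. They leave deterministic locations and unbounded noise for later work.

In practice, locations may be clustered, repeated, or chosen in response to earlier readings, and the attainable accuracy depends on how they are arranged. This paper identifies that dependence.

There is one evident obstacle. If a subset of the sample points obeys the box-counting condition, then a legitimate boundary can label those points arbitrarily, so each must be learned separately. We show that for $d\ge3$ this is essentially the only obstacle (Theorem 2). Noise, dependence and ignorance of future locations add nothing beyond constants. Theorems 3–5 give the statistical consequences, and Theorem 6 treats the plane.

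### 1.1. Relationship to previous work

The method of [1] is developed in [2] and builds on the dyadic decision trees of Scott and Nowak [3]. Later analyses of tree estimators include [4, 5]. For $d\ge3$, independent bounded data and a bounded design density, Han's entropy bound [6, Theorem 2.3] already gives the rate $n^{-1/d}$ for empirical risk minimization. Removing the logarithm in that setting is therefore not new. Our contribution is an explicit characterization for each design, together with a fast method that attains it without knowing the design.

Sequential prediction with trees of experts goes back at least to [7]. Chained and locally adaptive versions for Lipschitz and Hölder functions appear in [8, 9, 10]. Foster, Rakhlin and Sridharan [11] study guarantees that are optimal on each sequence and relate them to martingale decoupling. We know of no earlier such guarantee for box-counting classes.

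We borrow the following tools:

- the tree of experts [7, 8];
- adaptive projected gradient steps [12, 13];
- Montgomery-Smith's comparison of $\ell_1$–$\ell_2$ splittings with partitions [14];
- online-to-batch conversion [15] and minimax backward induction [16];
- Martin's tail integral for greedy lattice animals [17].

The exponent $3/4$ comes from the matching theorems of Shor [18] and Leighton and Shor [19].

### 1.2. Notation

Let $d\ge2$ and $n\ge 2$. Subtract the critical level from the responses, so that the level is zero. The data are $(x_t,y_t)\in[0,1]^d\times\mathbb R$ for $t=1,\dots,n$. A *site* is a distinct value of $x_t$. The letter $A$ denotes absolute constants that may change from line to line, and $A_\varepsilon$ depends only on $\varepsilon$.

A *cell* of level $j$ is a half-open dyadic cube of side $2^{-j}$, closed along the upper faces of $[0,1]^d$. For $C\ge1$ put
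$$b_j=C2^{j(d-1)}.$$
A set is *$C$-thin*, or simply thin, if it meets at most $b_j$ cells of level $j$ for every $j\ge0$. Let $\mathcal B_C$ be the class of sets $S$ whose boundary $\partial S$, relative to the cube, is thin. This is the condition of [1], imposed on dyadic grids only.

Write $s=2\mathbb I_S-1$. Cells are connected, so $s$ is constant on any cell that misses $\partial S$.

A family of level-$j$ cells is *admissible* if its union meets at most $b_h$ cells of each level $h\le j$. Keeping the heavier half of the children of each member gives the following fact.

**Halving property.** For any finite measure and any admissible family of level $j$, some admissible family of level $j+1$ has at least half as much mass.

## 2. ERROR METRICS FOR ARBITRARY DATA

A *sequential procedure* sees the past and $x_t$, outputs $a_t\in[-1,1]$, and then sees $y_t$. Its *regret* against $S$ is
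$$\operatorname{Reg}(S)=\sum_{t=1}^n y_t\,(s(x_t)-a_t).$$
Up to normalization, this is the excess of the procedure's empirical risk, in the sense of [1], over that of $S$.

Give each site the weight $W_x=(\sum_{t:x_t=x}y_t^2)^{1/2}$, and define
$$V_C=\max_{E\text{ thin}}\sum_{x\in E}W_x,\qquad K_C=\max_{E\text{ thin}}\#\{t:x_t\in E\}.$$

Regret controls statistical risk. Suppose that $\mathbb E|y_t|<\infty$, that $\mathbb E[y_t\mid\text{past},x_t]=f(x_t)$, and that $S=\{f\ge0\}$. Consider the losses
$$\mathcal L_n(F)=\frac1n\sum_t|f(x_t)|\,\mathbb I\{x_t\in S\triangle F\},\qquad \mathcal L_P(F)=\int_{S\triangle F}|f|\,dP .$$
The first is meaningful for any sampling mechanism. The second is the excess risk of [1] without its normalizing factor. We use it when each $x_t$ has law $P$ and is independent of the past.

For $\mathcal L_n$, let $\widehat S$ consist of the sites whose average prediction is nonnegative. For $\mathcal L_P$, let $\widehat S=\{x:a_U(x)\ge0\}$, where $a_t(\cdot)$ is the prediction rule in round $t$ and $U$ is an independent uniform index.

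If thresholding $a\in[-1,1]$ gives the wrong label, then $1-sa\ge1$. Moreover $|f|(1-sa)=f\cdot(s-a)\ge0$. Hence, in either case,
$$\mathbb E\,\mathcal L(\widehat S)\le \mathbb E\operatorname{Reg}(S)/n. \tag{1}$$

## 3. LEVEL SET ESTIMATION PROCEDURE

Set $\theta=19/20$, $\kappa=1/(1-\theta)=20$ and $J=\lceil\log_2n\rceil$.

Each cell $Q$ of level at most $J$ stores the sum $\mu_Q$ of the squared responses seen in it. It also stores a probability vector $p_Q\in\mathbb R^3$, initially $(\frac12,\frac12,0)$. The three coordinates stand for "inside", "outside" and "defer to the finer levels". Each site stores its current weight $W$ and a private prediction $\beta\in[-1,1]$, both initially zero.

Let $Q_0\supset\dots\supset Q_J$ be the cells containing the current site. Define
$$\tau_j=\min_{0\le k\le j}\theta^k\sqrt{\mu_{Q_{j-k}}},\qquad z_j=\min\{1,\tau_j/W\},\qquad \pi_j=z_j/z_{j-1}\quad(j\ge1). \tag{2}$$
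If $W=0$, put $z_j=\pi_j=1$ for $j\le J$. Always put $\tau_{J+1}=z_{J+1}=\pi_{J+1}=0$.

The number $\tau_j$ depends only on the cell $Q=Q_j$, and we also write it as $\tau_Q$. It never decreases with time. Furthermore, $\tau_{j+1}\le\theta\tau_j$ and $z_0=1$.

**Prediction.** Set $m_{J+1}=\beta$. For $j=J,\dots,0$, compute
$$u_j=\pi_{j+1}m_{j+1}+(1-\pi_{j+1})\beta,\qquad m_j=\langle p_{Q_j},(1,-1,u_j)\rangle .$$
Output $a_t=m_0$.

**Update.** If $y_t=0$, do nothing. Otherwise add $y_t^2$ to $W^2$ and to each $\mu_{Q_j}$, and recompute $\tau_j$ and $z_j$. With the $u_j$ from the prediction step, set
$$p_{Q_j}\leftarrow\operatorname{Proj}\Big(p_{Q_j}+\frac{z_jy_t}{\tau_j}(1,-1,u_j)\Big),\qquad \beta\leftarrow\operatorname{Proj}\Big(\beta+\frac{y_t}{W}\Big).$$
The projections are Euclidean, onto the simplex and onto $[-1,1]$ respectively.

The shares $z_j$ gradually hand a heavy site over to its private prediction, so that it is not paid for anew at every level. Once its cells are located, a round takes $O(\log n)$ arithmetic operations. The procedure uses neither $C$ nor a bound on the responses.

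## 4. PERFORMANCE ANALYSIS

Fix $S$. Let $\ell(x)$ be the first level $j\le J$ at which the cell containing $x$ misses $\partial S$. If there is none, put $\ell(x)=J+1$ and call $x$ *deep*. Call a cell of level at most $J$ *active* if it is the root or its parent meets $\partial S$. The active cells containing $x$ are those of level at most $\min\{\ell(x),J\}$.

Using the values just after update $t$, define
$$\psi_t=\frac{y_t^2}{\max\{W,\tau_{\ell(x_t)}\}},\qquad \Psi(S)=\sum_t\psi_t .$$
Rounds with $y_t=0$ contribute zero and are omitted from the sums below.

**Theorem 1.** *For every data sequence and every set $S$, the procedure satisfies $\operatorname{Reg}(S)\le145\,\Psi(S)$.*

*Proof.* Within a round, $W,\tau_j,z_j$ denote the updated values, while $\pi_j,m_j,u_j,\beta$ denote the values used for prediction. Put $\pi_j'=z_j/z_{j-1}$. The definition of $u_j$ gives
$$z_j(s-u_j)=z_{j+1}(s-m_{j+1})+(z_j-z_{j+1})(s-\beta)+z_j(\pi_{j+1}-\pi'_{j+1})(\beta-m_{j+1}).$$
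Summing over $j<\ell$ yields
$$s-a_t=\Big[\sum_{j<\ell}z_j(u_j-m_j)+z_\ell(s-m_\ell)\Big]+(1-z_\ell)(s-\beta)+\sum_{j=1}^{\ell}z_{j-1}(\pi_j-\pi_j')(\beta-m_j). \tag{3}$$
We multiply by $y=y_t$ and sum each of the three terms over time.

Projection onto a convex set is nonexpansive. Hence a step $v^+=\operatorname{Proj}(v+g/\lambda)$ satisfies, for each feasible $e$,
$$\langle g,e-v\rangle\le\frac\lambda2\big(|v-e|^2-|v^+-e|^2\big)+\frac{|g|^2}{2\lambda}. \tag{4}$$

*First term.* An active cell $Q$ of level $j$ contributes $\sum_{t:x_t\in Q}\langle g_t,e-p_Q\rangle$, where $g_t=z_jy(1,-1,u_j)$. Here $e$ is a fixed vertex of the simplex: "defer" if $Q$ meets $\partial S$, and the true label otherwise.

The squared diameter of the simplex is $2$, and $\tau_Q$ is nondecreasing. By (4) and summation by parts, the contribution of $Q$ is at most
$$\bar\tau_Q+\frac32\sum_{t:x_t\in Q}y^2\min\{1/\tau_j,\ \tau_j/W^2\}, \tag{5}$$
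where bars denote final values. Summing separately over the levels with $\tau_j\ge W$ and with $\tau_j<W$, geometric decay gives
$$\sum_{j\le\min\{\ell,J\}}\min\{1/\tau_j,\ \tau_j/W^2\}\le\frac{2\kappa}{\max\{W,\tau_\ell\}} . \tag{6}$$
So the second parts of (5) total at most $3\kappa\Psi$.

Next, $\bar\tau_Q^2\le\sum_{x\in Q}\min\{\bar W_x,\bar\tau_Q\}^2$. Indeed, either one summand equals $\bar\tau_Q^2$, or the sum is $\bar\mu_Q$. Dividing by $\bar\tau_Q$ when it is positive, and applying (6) at the final time, we get
$$\sum_{Q\text{ active}}\bar\tau_Q\le2\kappa\sum_x\frac{\bar W_x^2}{\max\{\bar W_x,\bar\tau_{\ell(x)}\}}\le2\kappa\Psi .$$
The first term therefore totals at most $5\kappa\Psi$.

*Second term.* Fix a site, and multiply (4) for $\beta$ by $1-z_\ell$. The difference of squares then has coefficient $v/2$, where $v=(W-\tau_\ell)_+$. Take $v=0$ before the first visit.

Let $W^-$ be the weight before the update. Between successive visits, $v$ can increase only if $W>\tau_\ell$, and then by at most $W-W^-\le y^2/W=\psi_t$. Since $(\beta-s)^2\le4$, summation by parts bounds these terms by $2\Psi$ over all sites. The remainders $(1-z_\ell)y^2/(2W)$ add at most $\Psi/2$.

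*Third term.* Suppose $W^->0$ and put $\omega=W^-/W$. Since $\mu_{Q_j}\ge W^2$, adding $y^2$ to both cannot increase their ratio. Also $\tau_j$ cannot decrease. So the previous shares satisfy $\omega z_j^-\le z_j\le z_j^-$.

It follows that $\pi_j=\pi_j'$ if $z_j=1$. In general $\pi_j'\ge\omega\pi_j$ and $\pi_j\ge\omega\pi_j'$, so
$$|\pi_j-\pi_j'|\le1-\omega\le y^2/W^2 .$$
Both conclusions also hold when $W^-=0$.

The sum of $z_{j-1}$ over those $j$ with $z_j<1$ is at most $1+\kappa$. If such a $j\le\ell$ exists, then $\tau_\ell<W$. The round therefore contributes at most $2(1+\kappa)\psi_t$.

Adding the three bounds gives $(7\kappa+9/2)\Psi\le145\Psi$. ∎

To compare $\Psi$ with $V_C$, we extract thin subsets of the sample. From now on $W_x$ is the final weight. For a set $G$ of sites, write $\|G\|_p=(\sum_{x\in G}W_x^p)^{1/p}$. Let $q=\lceil2^{d/2}\rceil$.

**Lemma 1.** *Every set $G$ of sites in a level-$j$ cell has a subset $G'$, called its core, such that $\|G'\|_1\ge\|G\|_2$ and $G'$ meets at most $q^{i}$ cells of level $j+i$ for all $i\ge0$.*

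*Proof.* Let $e_1\ge e_2\ge\cdots$ be the squared $\ell_2$ norms of the parts of $G$ in the $2^d\le q^2$ children. Then
$$\Big(\sum_{i\le q}\sqrt{e_i}\Big)^2\ge\sum_{i\le q}e_i+(q^2-q)e_q\ge\sum_ie_i .$$
Keeping the $q$ heaviest children thus does not decrease the sum of the cellwise $\ell_2$ norms. Repeat in every retained cell until each holds at most one site. ∎

For $d\ge3$ we have $q\le\frac34 2^{d-1}$, so cores branch more slowly than a boundary is allowed to. This slack yields the main result.

**Theorem 2.** *Let $C\ge1$.*

*(a) If $d\ge3$ and $0<\varepsilon\le1$, then on every data sequence the procedure satisfies*
$$\sup_{S\in\mathcal B_C}\operatorname{Reg}(S)\le A_\varepsilon V_{(1+\varepsilon)C}.$$

*(b) If all $|y_t|\le1$, the same supremum is at most $AK_C$ for $d\ge3$, and at most $AK_C\log(2K_C)$ for $d=2$.*

*(c) Fix any locations and magnitudes $|y_t|$. For every sequential procedure, even one told these in advance, some choice of signs gives $\sup_{S\in\mathcal B_C}\operatorname{Reg}(S)\ge V_C/\sqrt2$.*

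*Proof.* Fix $S\in\mathcal B_C$. There are at most $2b_j$ active cells of level $j$.

The deep sites form a thin set. Up to level $J$ they lie in cells meeting $\partial S$, and for $h>J$ we have $b_h\ge n$.

We use the standard inequality, valid for positive $c_t$,
$$\sum_t\frac{c_t}{\sqrt{c_1+\dots+c_t}}\le2\Big(\sum_tc_t\Big)^{1/2}. \tag{7}$$
Let $\Psi_x$ be the part of $\Psi$ due to site $x$. By (7), $\Psi_x\le2W_x$.

For a cell $R\ni x$, put $c(x,R)=\sum_{t:x_t=x}y_t^2/\sqrt{\mu_R(t)}$, where $\mu_R(t)$ is the value after update $t$. If $x$ is not deep, let $R_k(x)$ be its cell of level $\ell(x)-k$. By (2) and (7),
$$\Psi_x\le\sum_{k=0}^{\ell(x)}\theta^{-k}c(x,R_k(x)),\qquad \sum_{x\in G}c(x,R)\le2\|G\|_2\quad(G\subset R). \tag{8}$$

**(a)** Deep sites contribute at most $2V_C$. We split the other sites into parts and then assemble a thin set from the cores of some of these parts.

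*Forming the parts.* For each site that is not deep, choose $k$ maximizing $\theta^{-2k}c(x,R_k(x))$, and place the site in a group $G(R,k)$ with $R=R_k(x)$. The groups are disjoint, and each $R$ is active. Put $r_k=\lceil\theta^{-4k}\rceil$. By (8), for $x\in G(R,k)$,
$$\Psi_x\le\min\{2W_x,\ \kappa\sqrt{r_k}\,c(x,R)\}.$$

Sort a group by decreasing weight and deal it cyclically into $r_k$ *parts* $G_1,\dots,G_{r_k}$. Let $G^{\rm top}$ be its first $r_k$ sites (all of them, if there are fewer), and let $G^{\rm rest}$ be the remainder.

Clearly $\sum_i\|G_i\|_2\ge\|G^{\rm top}\|_1$. Each site dealt in one cycle is at least as heavy as every site in the next, so $\|G_i\|_2^2\ge\|G^{\rm rest}\|_2^2/r_k$ for every $i$. Using (8) again,
$$\sum_{x\in G(R,k)}\Psi_x\le2\|G^{\rm top}\|_1+2\kappa\sqrt{r_k}\,\|G^{\rm rest}\|_2\le(2+2\kappa)\sum_i\|G_i\|_2 . \tag{9}$$

*Selecting cores.* Say that a part has type $(j,k)$ if it comes from a group $G(R,k)$ with $R$ of level $j$. There are at most $2b_jr_k$ parts of this type. Since $\theta^{-4}<4/3$, the number $\Lambda=4\sum_{k\ge0}r_k(3/4)^k$ is finite. Put $\delta=\varepsilon/\Lambda$.

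Consider first the types with $\delta b_jr_k<1$. Since $b_j\ge4^j$ and $r_k\ge\theta^{-4k}$, the total number of parts of these types is bounded in terms of $\varepsilon$ alone. The core of a single part is thin, so each such part has $\ell_2$ norm at most $V_C$.

Of each other type, keep the $\lfloor\delta b_jr_k\rfloor$ parts of largest $\ell_2$ norm, or all of them if there are fewer. This retains at least a fraction $\delta/4$ of the sum of the norms. Let $E$ be the union of the cores of the kept parts.

Fix a level $h$. A site of type $(j,k)$ has $\ell(x)=j+k$. If $j+k>h$, it lies in one of the at most $b_h$ level-$h$ cells meeting $\partial S$. By Lemma 1, the other sites of $E$ occupy at most
$$\sum_{j+k\le h}\delta b_jr_kq^{h-j}\le\delta b_h\sum_{k\ge0}r_k\sum_{i\ge k}(3/4)^i=\varepsilon b_h$$
cells. Thus $E$ is $(1+\varepsilon)C$-thin.

The cores are disjoint, so the kept norms sum to at most $\|E\|_1\le V_{(1+\varepsilon)C}$. Now (9) and Theorem 1 prove (a).

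**(b)** Write $K=K_C\ge1$, and let $H$ be the first level with $b_H\ge K+1$. An admissible family of level $H$ holds at most $K$ observations, since any $K+1$ of them would lie on a thin set. By the halving property, an admissible family of level $j\le H$ holds at most $2^{H-j}K$ observations.

Each $\psi_t$ is at most $1$. Deep sites therefore contribute at most $K$, and sites with $\ell\ge H$ contribute at most $2K$.

For $l<H$, at most $2^{H-l+1}K$ rounds have $\ell=l$. Indeed, they lie in level-$(l-1)$ cells meeting $\partial S$, or in the root if $l=0$. By (8) and Cauchy–Schwarz over the active cells of level $j$, the remaining sites contribute at most
$$2\sum_{j+k<H}\theta^{-k}\sqrt{2b_j\cdot2^{H-j-k+1}K}\ \le\ 8K\sum_{i=0}^{H-1}2^{-(d-2)i/2}\sum_{k\ge0}(\theta\sqrt2)^{-k}.$$
Here $i=H-1-j$, and we used $b_j\le2K2^{-(d-1)i}$. The sum over $k$ converges. The sum over $i$ is bounded for $d\ge3$, and for $d=2$ it equals $H\le A\log(2K)$. Apply Theorem 1.

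**(c)** Let $E$ be a set of sites attaining $V_C$, and choose the signs independently and fairly. Let $S$ be the cube with those $x\in E$ removed for which $\sum_{t:x_t=x}y_t<0$. Then $\partial S\subset E$, so $S\in\mathcal B_C$.

Each $y_ta_t$ has mean zero, as does $y_ts(x_t)$ for $x_t\notin E$. Khintchine's inequality gives
$$\mathbb E\operatorname{Reg}(S)=\sum_{x\in E}\mathbb E\Big|\sum_{t:x_t=x}y_t\Big|\ge V_C/\sqrt2 .\qquad ∎$$

We now turn to statistical risk. In the next two theorems, the minimax risk is taken over all estimators, which may know the design and $C$. The models have independent observations, responses in $[-1,1]$, and $\{f\ge0\}\in\mathcal B_C$.

**Theorem 3.** *Let $d\ge3$, and fix a design that visits each site $x$ exactly $n_x$ times. Put $V_C^\circ=\max_{E\text{ thin}}\sum_{x\in E}\sqrt{n_x}$. The minimax risk for $\mathcal L_n$ lies between*
$$\frac{V_C^\circ}{16n}\qquad\text{and}\qquad\frac{\min\{A_\varepsilon V^\circ_{(1+\varepsilon)C},\ AK_C\}}{n},$$
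*and $\widehat S$ attains the upper bound. If the locations are distinct, the minimax risk is $K_C/n$ up to absolute constants.*

*Proof.* The upper bound follows from (1) and Theorem 2.

For the lower bound, let $E$ attain $V_C^\circ$. Put $f(x)=\pm h_x$ on $E$, with $h_x=1/(2\sqrt{n_x})$ and independent fair signs, and put $f=0$ elsewhere. Let the responses take the values $\pm1$. The boundary of the level set lies in $E$.

Flipping the sign at $x$ changes the law of the data by Kullback–Leibler divergence
$$n_xh_x\log\frac{1+h_x}{1-h_x}\le4n_xh_x^2=1 .$$
By Pinsker's inequality, any estimator mislabels $x$ with probability at least $(1-2^{-1/2})/2>1/8$. Such an error costs $\sqrt{n_x}/(2n)$. Sum over $E$. Finally, $V_C^\circ=K_C$ for distinct locations. ∎

Random designs require a bound on the mean of $K_C$.

**Lemma 2.** *Let $\xi_t\in\{0,1\}$ be determined by the first $t$ observations. Suppose that $\mathbb P(\xi_t=1,\ x_t\in B\mid\text{past})\le m$ whenever $B$ is the union of an admissible family of level $j$. Then $K_C$, computed from the subsample $\{t:\xi_t=1\}$, has mean at most $3b_j+2nm$.*

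*Proof.* A nonempty admissible family is specified by choosing, level by level, a subset of the children of each retained cell. There are thus at most $2^{2^d(b_0+\dots+b_{j-1})}\le2^{4b_j}$ such families, and every thin set is covered by one of them.

The subsample count $N$ in a fixed family satisfies $\mathbb Ee^N\le e^{(e-1)nm}$. Now use $\mathbb E\max N\le\log\sum\mathbb Ee^N$. ∎

For a design distribution $P$, let $M_j$ be the largest $P$-mass of an admissible family of level $j$, and put
$$\rho_n(P,C)=\sup_{j\ge0}\min\{M_j,\ b_j/n\}.$$

**Theorem 4.** *Let $d\ge3$ and let $P$ be nonatomic. The minimax risk for $\mathcal L_P$ lies between $c_d\,\rho_n(P,C)$ and $A\rho_n(P,C)$, where $c_d>0$ depends only on $d$. The estimator $\widehat S$ attains the upper bound without knowing $P$ or $C$.*

*Proof.* Let $j$ be the first level with $b_j/n\ge M_j$. If $j=0$, then $\rho_n=1$ and $K_C\le n\rho_n$. Otherwise $b_{j-1}/n\le\rho_n$ and $M_{j-1}\le2M_j\le2\rho_n$, so Lemma 2 gives $\mathbb EK_C\le7n\rho_n$. The upper bound follows from (1) and Theorem 2(b).

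For the lower bound, consider a compact convex subset of a level-$j$ cell. Its boundary is the image of the cell's boundary under nearest-point projection, which is 1-Lipschitz. It therefore meets at most $D2^{i(d-1)}$ cells of level $j+i$, for some $D=D(d)\ge1$.

By the halving property, we can choose $j$ with $b_j\ge D$ and $\min\{M_j,b_j/n\}\ge c_d'\rho_n$. Take an admissible family of mass $M_j$, and discard its null cells. In each remaining cell $Q$, choose a compact box carrying at least half of $P(Q)$.

Two independent draws from $P$ differ almost surely. By Fubini's theorem, the projection of $P$ onto almost every direction is nonatomic. Using hyperplanes normal to one such direction, cut each box into $\lceil nP(Q)\rceil$ compact convex pieces of mass at most $1/n$, overlapping only in null sets.

There are at most $b_j+nM_j$ pieces. Keep the $\lfloor b_j/D\rfloor$ heaviest, or all of them if there are fewer. The union of their boundaries is thin: levels up to $j$ are controlled by admissibility, and finer levels by the choice of $D$. Their total mass is at least
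$$\frac{M_j}{2}\cdot\frac{b_j}{2D(b_j+nM_j)}\ge\frac{\min\{M_j,b_j/n\}}{8D}.$$

Give these pieces independent fair signs. Put $f=-1$ on the negative pieces, $f=1$ on the rest of the positive pieces, and $f=0$ elsewhere. Let $y_t=f(x_t)$. Then $\{f\ge0\}\in\mathcal B_C$.

A piece receives no observation with probability at least $(1-1/n)^n\ge1/4$. In that event its sign is independent of the data, and the expected loss on it is half its mass. Summing over the pieces completes the proof. ∎

For example, if $P$ has a density in $L_p$ with $p>1$, Hölder's inequality gives $M_j=O(2^{-j(1-1/p)})$. The risk is then $O(n^{-(p-1)/(pd-1)})$. If $P$ is uniform on a face of the cube, then $\rho_n=1$, so some condition on the design is needed for any rate at all.

The next theorem gives a condition for the rate $n^{-1/d}$ that requires neither independence nor bounded responses.

**Theorem 5.** *Let $d\ge3$. Suppose that, for all $t$, all Borel sets $B$ and all $u>0$,*
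$$\mathbb P(x_t\in B,\ |y_t|>u\mid\text{past})\le\varphi(u)\operatorname{vol}(B).$$
*Then the procedure satisfies*
$$\frac1n\,\mathbb E\sup_{S\in\mathcal B_C}\operatorname{Reg}(S)\le AC\,n^{-1/d}\int_0^\infty\varphi(u)^{1-1/d}\,du .$$
*In either statistical setting of Section 2, the same bound holds for $\mathbb E\mathcal L(\widehat S)$ whenever $\{f\ge0\}\in\mathcal B_C$.*

*Proof.* Let $K_C(u)$ be computed from the rounds with $|y_t|>u$. Since $W_x\le\sum_{t:x_t=x}|y_t|$, we have $V_C\le\int_0^\infty K_C(u)\,du$.

Put $\lambda=n\varphi(u)$. If $\lambda<1$, then $\mathbb EK_C(u)\le\lambda$. Otherwise choose $j$ with $2^j\le\lambda^{1/d}<2^{j+1}$, and apply Lemma 2 with $m=\varphi(u)C2^{-j}$. In both cases, and for every $d\ge2$,
$$\mathbb EK_C(u)\le7C\lambda^{1-1/d}. \tag{10}$$
Integrate, replace $C$ by $2C$, and apply Theorem 2(a) with $\varepsilon=1$, followed by (1). ∎

With bounded conditional design densities, the integral is finite as soon as the responses have a uniformly bounded moment of some order $p>d/(d-1)$, given the past and $x_t$. This covers Gaussian and Poisson observations of a bounded field, as well as some noise with infinite variance.

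## 5. RESULTS IN THE PLANE

When $d=2$ we have $q=2^{d-1}$, so cores branch as fast as boundaries. The next theorem shows that the resulting loss is real and determines its order. The procedure in part (a) depends on $C$ and is not claimed to be efficient.

**Theorem 6.** *Let $d=2$ and $|y_t|\le1$.*

*(a) For each $C\ge1$ and $n$, some sequential procedure satisfies, on every sequence,*
$$\sup_{S\in\mathcal B_C}\operatorname{Reg}(S)\le AK_C\log^{3/4}(2K_C).$$

*(b) For $C\ge2$ and all large $n$, every sequential procedure has $\sup_{S\in\mathcal B_C}\operatorname{Reg}(S)\ge (c/C)K_C\log^{3/4}n$ on some sequence. Here $c>0$ is absolute.*

We use three published results.

1. Let $h_v$ be independent standard Gaussians on an $N\times N$ grid, and let $|\partial B|$ count the edges of $\mathbb Z^2$ leaving $B$. Then $\mathbb E\max_{B\neq\emptyset}|\sum_{v\in B}h_v|/|\partial B|\le A\log^{3/4}(2N)$. This form of the Leighton–Shor theorem is in [20, Proposition 2.2 and (11)] for connected $B$. It extends to all $B$ by summing over components.
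2. If $\mathbb Ee^{\langle v,Z\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$, then $\mathbb E\max_{v\in T}\langle v,Z\rangle\le A\sigma\,\mathbb E\max_{v\in T}\langle v,h\rangle$ for every finite set $T$, where $h$ is standard Gaussian. This is Talagrand's comparison theorem [21].
3. For $n$ independent uniform points in the square with independent fair signs $y_t$, we have $\mathbb E\max_S\sum_{x_t\in S}y_t\ge c\sqrt n\log^{3/4}n$ for large $n$. The maximum is over upper sets for the coordinatewise order. This is the discrepancy form of Shor's lower bound for up-right matching [18].

*Proof of (a).* We first bound a random game and then convert the bound into a procedure.

In a *scheme*, independent fair signs $\epsilon_1,\dots,\epsilon_n$ are revealed in turn. Before each sign, one chooses an item and a weight $w_t$ based on the earlier signs. Each item has a fixed position in the square, and different items may share a position. The squared weights given to any one item must sum to at most $1$.

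Call the scheme *$k$-sparse* if no thin set ever contains more than $k$ items that have received nonzero weight. With $x_t$ the position of the item chosen in round $t$, let
$$\Gamma(k)=\sup_{k\text{-sparse schemes}}\mathbb E\max_{S\in\mathcal B_C}\sum_t\epsilon_tw_ts(x_t).$$
Single points are thin, so $\Gamma(0)=0$. We claim that $\Gamma(k)\le Ak\log^{3/4}(2k)$ for $k\ge1$.

Let $H$ be the first level with $b_H\ge k+1$. As before, an admissible family of level $H$ holds at most $k$ items. If $H=0$, at most $k$ items are used, the signed total of each has second moment at most $1$, and so $\Gamma(k)\le k$. Otherwise $2^H\le b_H\le4k$.

Let $Z_{Q,r}$ be the sum of $\epsilon_tw_t$ over the uses of the $r$th item to appear in the level-$H$ cell $Q$, or zero if there is no such item. The exponential supermartingale gives $\mathbb Ee^{\langle v,Z\rangle}\le e^{|v|^2/2}$ for deterministic $v$. Replace the label of each item by the label of the center of its cell. There are three contributions to bound.

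*The replacement error.* This equals $\langle v,Z\rangle$, where $v$ has entries in $\{0,\pm2\}$. Its support lies in a set $\{(Q,r):Q\in\mathcal F,\ r\le r_Q\}$ with $\mathcal F$ admissible and $\sum_Qr_Q\le k$. There are at most $2^{4b_H}2^{k+b_H}3^k\le e^{Ak}$ such vectors, each of norm at most $2\sqrt k$. The expected maximum is at most $Ak$.

*Ranks $r<64$.* Let $B$ be the set of cells whose centers lie in $S$. If adjacent centers have different labels, one of the two cells meets $\partial S$. Hence $|\partial B|\le4b_H+4\cdot2^H\le32k$. The constant part of $s=2\mathbb I_S-1$ contributes mean zero. Results 1 and 2, with $\sigma=8$, bound the rest by $Ak\log^{3/4}(2k)$.

*Ranks $2^l\le r<2^{l+1}$, for $l\ge6$.* Merge these items within each cell into one item at its center, and multiply their weights by $2^{-l/2}$. Give all other rounds weight zero. Each merged item lies in a cell with at least $2^l$ original items, and a thin set of centers determines an admissible family. The new scheme is therefore $\lfloor k2^{-l}\rfloor$-sparse.

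Together these give
$$\Gamma(k)\le Ak\log^{3/4}(2k)+\sum_{l\ge6}2^{l/2}\,\Gamma(\lfloor k2^{-l}\rfloor).$$
Since $\sum_{l\ge6}2^{-l/2}<1/2$, induction on $k$ proves the claim.

Now suppose it is known that $K_C\le k$. For a history $\mathsf h$, let $\Phi(\mathsf h)$ be the supremum of $\mathbb E\max_S\sum y_ts(x_t)$, summed over $\mathsf h$ and a continuation. A continuation chooses locations based on the past, receives fair signs as responses, and may stop at any time. It must keep the total length at most $n$ and keep $K_C\le k$.

Treating each round as a new item shows that $\Phi(\emptyset)\le\Gamma(k)$. Stopping at once shows that $\Phi(\mathsf h)\ge\max_S\sum_{\mathsf h}y_ts(x_t)$. Also, $\Phi(\mathsf h,x,y)$ is convex and 1-Lipschitz in $y$. Predict
$$a=\tfrac12\big[\Phi(\mathsf h,x,1)-\Phi(\mathsf h,x,-1)\big]\in[-1,1].$$
For $|y|\le1$, convexity gives
$$\Phi(\mathsf h,x,y)-ay\le\tfrac12\big[\Phi(\mathsf h,x,1)+\Phi(\mathsf h,x,-1)\big]\le\Phi(\mathsf h).$$
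Telescoping bounds the regret by $\Gamma(k)$.

Finally, run a fresh copy with $k=2^i$ during the rounds in which $K_C(x_1,\dots,x_t)\in(2^{i-1},2^i]$. The resulting bounds sum geometrically.

*Proof of (b).* The boundary of an upper set contains no two points that are strictly ordered in both coordinates. It thus meets at most one cell on each rising diagonal of a grid. So upper sets belong to $\mathcal B_2$.

Take uniform locations and independent fair signs. Since $\mathbb Ey_ta_t=0$, result 3 gives $\mathbb E\sup_S\operatorname{Reg}(S)\ge c\sqrt n\log^{3/4}n$. By (10), $\mathbb EK_C\le7C\sqrt n$. Some realization therefore has the asserted ratio. ∎

## 6. CONCLUSIONS AND FUTURE WORK

For $d\ge3$, the difficulty of estimating a box-counting level set is measured by the heaviest thin part of the sample. One tree procedure adapts to this quantity on every data sequence. For bounded responses it is minimax, up to constants, for each design with distinct points and for each nonatomic design distribution.

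Two limitations remain. We do not know whether $\varepsilon=0$ is possible in Theorem 2(a). Also, for $d=2$ we do not recover the exponent $1/2$ of the logarithm stated in [1] for independent data. The proof of Theorem 6(b) shows that no regret bound holding uniformly over $\mathcal B_C$ can do so. Determining the planar statistical risk for each design will need a different argument.
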